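# Activation under Vesicle Depletion: A Universal Barrier and the Cost of Spike Timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synapse activates its target when the number of released molecules first reaches a threshold. We determine how this time depends on the spike train in a standard model of vesicle depletion, with $V$ release sites, threshold $\ell V$, and log-concave vesicle contents having all exponential moments. We first maximize the generating function of the molecule count over all spike trains, in closed form. This gives a barrier $I(\ell)$, positive exactly above a ceiling $\ell_c$, that no stimulation can lower, even with feedback. For renewal trains with finite mean interval and an initially empty pool, we prove that the exponential growth rate in $V$ of the mean activation time depends on the interval law only through its support. We identify the supports that attain $I$. In particular, above its steady-state peak a periodic train is exponentially slower than a Poisson train of any rate. For $\ell>\ell_c$ and $V\to\infty$, the activation time becomes exponentially distributed. In this regime, under assumptions covering gamma, lognormal and inverse Gaussian intervals, we also find a second term in the logarithm of its mean, and the shape of the spike burst that causes activation. For gamma intervals this term is on the scale $\sqrt{V\ln V}$, and the mean firing rate enters neither term.

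## 1 Introduction

Neurons and endocrine cells signal by emptying vesicles into their surroundings. The released molecules are cleared continuously, and a target cell responds when enough of them are present at once. Closely spaced action potentials favor this, because little is cleared between them. They also exhaust the docked vesicles, so that later spikes release less [2,3]. Activation is therefore a first-passage problem in which the timing of the spikes acts in two opposite directions.

Hauke, Voits and Schwarz [1] recently asked how the statistics of spike arrival shape this first-passage time. They showed that periodic and Poisson trains of equal rate behave very differently, and that with depletion either one can give the larger mean post-release count. Their passage times under depletion were obtained by sampling. Other studies of depleting synapses give moments and correlations of release [4,5], the distribution of the number of released vesicles [6], and formulas for fluctuations in postsynaptic firing times [7].

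The closest first-passage results for general renewal input concern shot noise without depletion. Brémont [8] derived high-threshold asymptotics and an exponential limit law. Wang and Zhang [9] found an exact series for the mean and determined when the earlier asymptotic formula is accurate. Both works use independent, exponentially distributed jumps, whose overshoot is memoryless. The jumps produced by a finite vesicle pool are neither independent nor exponential.

Here we solve the depletion problem, on the logarithmic scale, for a large number $V$ of release sites. Let $T$ be the time needed to reach $\ell V$ molecules. For log-concave vesicle contents with all exponential moments, gamma-distributed intervals of shape $\alpha$, release probability $\rho$, and $\ell$ above an explicit ceiling, our main result reads

$$
\ln \mathbb E T=V I(\ell)+\Big(\int_0^\infty\!\sqrt{a(r)}\,dr+o(1)\Big)\sqrt{\alpha\Big(\frac2\rho-1\Big)V\ln V}. \tag{1}
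$$

The functions $I$ and $a$ are explicit and depend neither on the spike train nor on $\rho$. The firing rate does not appear, and the regularity of the train appears only in the second term. The function $\sqrt a$ also gives the profile of the burst that precedes activation.

Several ingredients have precedents. Natschläger and Maass [10] computed optimal spike trains for a deterministic synapse numerically. That a random environment may follow its most favorable path at no leading cost is known from Markov-modulated infinite-server queues [11]. Optimizing a density of points is the method of high-resolution quantization [12], and exponential limits for rare events are classical [13]. What is new here is the exact optimization over spike trains for the stochastic synapse, and the activation laws that follow from it.

Section 2 defines the model. Section 3 solves it for an arbitrary spike train and optimizes over trains. Section 4 states the first-passage results, and Section 5 discusses them. The longer proofs are in the Supplemental Material.

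## 2 Model

We use the depletion model of [1], with time measured in mean molecular lifetimes. Each of $V$ sites is empty or holds one docked vesicle. An empty site refills at rate $\xi>0$. At a spike, each docked vesicle is released independently with probability $\rho\in(0,1)$. Each released molecule is degraded at rate one.

Vesicle contents are independent copies of a nonnegative integer variable $c$ with mean $\langle c\rangle>0$. We assume throughout that its law is log-concave (with no internal zeros) and has all exponential moments. Fixed, binomial, Poisson and discretized normal contents all qualify. We write

$$
h(x)=\mathbb E(1+x)^c .
$$

The molecule count $N(t)$ starts at zero. For fixed $\ell>0$, the activation time is

$$
T=\inf\{t:N(t)\ge \ell V\}.
$$

A *renewal train* has spikes at $\tau_1,\tau_1+\tau_2,\dots$, where the $\tau_j$ are independent copies of a variable $\tau>0$ with finite mean. Their law does not depend on $V$, and they are independent of the sites.

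We construct the process as follows. Each site has a Poisson process of refill attempts at rate $\xi$. Each spike is *effective* for each site independently with probability $\rho$, and a site releases at an effective spike if it is docked. A vesicle content and molecular lifetimes are assigned in advance to every pair of a site and a spike. For a given train this construction is *monotone*: emptying sites or deleting molecules can only lower all later counts.

## 3 Generating function of the molecule count

### 3.1 Arbitrary Spike Train

Given the train, the sites are independent, so we consider one of them. We measure the *age* of an event backward from the time of observation. A *history* $\omega$ is a finite set of spike ages together with a larger age $H\le\infty$, the horizon, at which the site is empty. The value $H=\infty$ describes a site that is initially docked.

Let $X_\omega$ be the number of surviving molecules from the site, and put $\Lambda_\omega(\theta)=\ln\mathbb E e^{\theta X_\omega}$ for $\theta\ge0$. A vesicle released at age $s$ contributes the factor

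$$
g(s)=h\big((e^\theta-1)e^{-s}\big).
$$

For $0\le s\le r$ define

$$
A(s,r)=\Big(1-\frac1{g(s)}\Big)e^{-\xi(r-s)},\qquad f(s,r)=\frac{\xi A(s,r)}{1-A(s,r)} .
$$

We write $f_\theta$ when the parameter matters. Note that $f=\partial_r\ln(1-A)$ and $f(r,r)=\xi(g(r)-1)$.

Condition on the effective spikes. Let $s<s'$ be consecutive effective ages, with $s'=H$ if $s$ is the oldest. The site releases at age $s$ exactly when a refill attempt falls between these ages. These events are independent, and each gap contributes the factor

$$
1+\big(1-e^{-\xi(s'-s)}\big)\big(g(s)-1\big)=\exp\int_s^{s'}f(s,r)\,dr .
$$

Let $\sigma(r)$ be the largest effective age not exceeding $r$. Multiplying the factors gives

$$
e^{\Lambda_\omega(\theta)}=\mathbb E\exp\int_0^\infty f(\sigma(r),r)\,dr . \tag{2}
$$

The integrand is read as zero if $r>H$ or if $\sigma(r)$ does not exist. The expectation is only over the choice of effective spikes.

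### 3.2 Optimal Spike Train

The integrand of (2) can be maximized separately for each $r$. We have

$$
\partial_s f=\frac{\xi A}{(1-A)^2}\Big[\xi-R\big((e^\theta-1)e^{-s}\big)\Big],\qquad R(x)=\frac{xh'(x)}{h(x)(h(x)-1)} . \tag{3}
$$

Log-concavity implies that $R$ decreases strictly from $1$ to $0$ on $(0,\infty)$ (Supplement IA). Let $x_*$ solve $R(x_*)=\xi$ if $\xi<1$, and let $x_*=0$ otherwise. For $\theta>0$ put

$$
s_*=\max\Big\{0,\ \ln\frac{e^\theta-1}{x_*}\Big\}\in[0,\infty].
$$

By (3), $f(s,r)$ increases in $s$ below $s_*$ and decreases above it. The best choice is thus $\sigma(r)=r\wedge s_*$, where $\wedge$ denotes the minimum. It corresponds to silence until age $s_*$, followed by infinitely fast firing. If $\xi\ge1$, then $s_*=\infty$ and there is no silent phase.

Switching at a general age $S\in[0,\infty]$ gives

$$
\Lambda^{S}(\theta):=\int_0^\infty f(r\wedge S,r)\,dr=\ln g(S)+\xi\int_0^S(g(r)-1)\,dr . \tag{4}
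$$

At $S=s_*$, the substitution $x=(e^\theta-1)e^{-r}$ turns this into

$$
\Lambda(\theta)=\int_0^{e^\theta-1}\max\Big\{\frac{h'(x)}{h(x)},\ \xi\,\frac{h(x)-1}{x}\Big\}\,dx . \tag{5}
$$

Every history therefore satisfies

$$
e^{\Lambda_\omega(\theta)}=e^{\Lambda(\theta)}\,\mathbb E e^{-\mathcal L},\qquad
\mathcal L=\int_0^\infty\big[f(r\wedge s_*,r)-f(\sigma(r),r)\big]dr, \tag{6}
$$

where the *loss* $\mathcal L$ has a nonnegative integrand. Define the barrier and the ceiling by

$$
I(\ell)=\sup_{\theta\ge0}\,[\theta\ell-\Lambda(\theta)],\qquad \ell_c=\Lambda'(0)=\langle c\rangle\max\{1,\xi\}.
$$

With $x=e^\theta-1$, the derivative $\Lambda'(\theta)$ is the larger of $(1+x)h'/h$ and $\xi(1+x)(h-1)/x$. The first is strictly increasing unless it is identically $\langle c\rangle$. The second increases strictly to infinity. Hence $I$ is finite and continuous, and $I(\ell)>0$ exactly when $\ell>\ell_c$. For such $\ell$ there is a unique $\theta>0$ with $\Lambda'(\theta)=\ell$. Whenever $\ell>\ell_c$ is given, $g$, $f$ and $s_*$ refer to this $\theta$.

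The bound $\Lambda_\omega\le\Lambda$ extends to stimulation that observes the synapse.

**Theorem 1.** *Take any $V$, any initial pool, and any spike train with finitely many spikes in bounded intervals. The spike times may be stopping times that depend on the past of the sites and molecules. Then, for $\theta,t\ge0$,*

$$
\mathbb E e^{\theta N(t)}\le e^{V\Lambda(\theta)},\qquad
\mathbb P(T\le t)\le 2\big(1+\lceil \ell V\rceil t\big)e^{-VI(\ell)} .
$$

*The first bound is the exact supremum over trains and times.*

The proof is in Supplements IB and IC.

## 4 First passage to a threshold

### 4.1 General Renewal Train

Let $\Sigma\subset[0,\infty)$ be the closed support of $\tau$. A *$\Sigma$-history* has a spike at age zero and a finite horizon, and all its gaps, including the one ending at the horizon, lie in $\Sigma\setminus\{0\}$. Put

$$
I_\omega(\ell)=\sup_{\theta\ge0}[\theta\ell-\Lambda_\omega(\theta)],\qquad I_\Sigma(\ell)=\inf_{\Sigma\text{-histories }\omega}I_\omega(\ell).
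$$

Call $\Sigma$ *unrestricted* if it contains $0$ and, in the case $\xi<1$, is also unbounded.

**Theorem 2.** *Consider a renewal train and let $V\to\infty$.*

*(a) From an empty pool, $V^{-1}\ln\mathbb ET\to I_\Sigma(\ell)$ for every $\ell>0$.*

*(b) If $\Sigma$ is unrestricted, then $I_\Sigma=I$, and $\mathbb ET$ stays bounded for $\ell<\ell_c$. Otherwise $I_\Sigma(\ell)>I(\ell)$ for every $\ell>\ell_c$.*

*(c) For $\ell>\ell_c$ and any initial pool, $T/\mathbb ET$ converges in distribution to an exponential variable of mean one.*

Thus all unrestricted trains, however slow, activate with the best possible exponent. An absolute refractory period strictly raises the barrier above the ceiling. So does a bound on the length of pauses, if refilling is slower than degradation.

### 4.2 Poisson Train versus Fixed-Interval Train

For the fixed-interval train (F) of rate $\lambda$, the steady-state post-release mean per site is [1]

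$$
\mu_F=\frac{\langle c\rangle\rho\,(1-e^{-\xi/\lambda})}{(1-e^{-1/\lambda})\,(1-(1-\rho)e^{-\xi/\lambda})}.
$$

**Corollary.** *Start from an empty pool and let $\ell>\mu_F$. For a Poisson train (P) of any positive rate, there is $\varepsilon>0$ such that $\mathbb ET^{(F)}\ge e^{\varepsilon V}\,\mathbb ET^{(P)}$ for all large $V$.*

This includes the parameter region in which [1] found the periodic train to have the larger mean. The reversal of the means does not carry over to these activation times.

### 4.3 Second-Order Term and the Activating Burst

A renewal train can only approximate infinitely fast firing. More spikes reduce the loss in (6), but they make the burst less probable. This balance is governed by

$$
\psi(y)=-\ln\mathbb P(\tau\le1/y).
$$

We make two assumptions.

**(A)** The function $\psi$ is finite and regularly varying with index $\zeta\ge0$. That is, $\psi(xy)/\psi(y)\to x^\zeta$ as $y\to\infty$, for each $x>0$. Moreover, for each $\eta\in(0,1)$,
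$$\ln\mathbb P\big((1-\eta)t<\tau\le t\big)\sim\ln\mathbb P(\tau\le t)\qquad(t\downarrow0).$$

**(B)** If $\xi<1$, then $\mathbb P(\tau>t)\ge e^{-Ct}$ for some $C$ and all large $t$.

Choose $k=k_V$ with $k^2\psi(k)\sim V$, which is possible by regular variation [14]. Define

$$
\beta=\frac1\rho-\frac12,\qquad a=\xi\max\{0,\ g'+\xi g(g-1)\},\qquad
\nu_*=\Big(\frac{\beta a}{1+\zeta}\Big)^{1/(2+\zeta)} .
$$

By (3), $a(r)$ equals $\partial_sf(s,r)|_{s=r}$ for $r<s_*$ and vanishes for $r\ge s_*$.

**Theorem 3.** *Let the renewal train satisfy (A) and (B), let $\ell>\ell_c$, and take any initial pool. As $V\to\infty$,*

$$
\ln\mathbb ET=VI(\ell)+\big(J+o(1)\big)\frac Vk,\qquad J=(2+\zeta)\int_0^\infty\nu_*(r)^{1+\zeta}\,dr . \tag{7}
$$

*Moreover, for every $u>0$,*

$$
\frac1k\,\#\{\text{spikes in }(T-u,T]\}\longrightarrow\int_0^u\nu_*(r)\,dr\quad\text{in probability}. \tag{8}
$$

The constant $J$ is positive exactly when $s_*>0$, that is, when $\ell>\ell_*:=\Lambda'(\ln(1+x_*))$. If $\xi\ge1$ or the vesicle content is fixed, then $\ell_*=\ell_c$. Three common interval laws satisfy both assumptions:

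| Interval law | $\psi(y)\sim$ | $\zeta$ | Scale $V/k$ |
|---|---|---|---|
| Gamma, shape $\alpha$ | $\alpha\ln y$ | $0$ | $\sqrt{(\alpha/2)V\ln V}$ |
| Lognormal, $\operatorname{Var}\ln\tau=v$ | $(\ln y)^2/(2v)$ | $0$ | $\sqrt{V/(8v)}\,\ln V$ |
| Inverse Gaussian, shape $b$ | $by/2$ | $1$ | $(b/2)^{1/3}V^{2/3}$ |

The first row gives (1). As a simple example, take $c=1$ and $\xi=1$. Then $\Lambda(\theta)=e^\theta-1$ and $a(r)=(\ell-1)^2e^{-2r}$. For $\ell>1$, a Poisson train of any rate has

$$
\ln\mathbb ET=V(\ell\ln\ell-\ell+1)+\big(\ell-1+o(1)\big)\sqrt{(2/\rho-1)\,V\ln V}.
$$

## 5 Summary and Discussion

For a large vesicle pool, different features of a renewal train act on different scales. The support of the interval law sets the exponential growth rate of the activation time. Under (A) and (B), the probability of very short intervals sets the next term above the ceiling. For gamma trains the mean rate affects neither.

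The results also describe what triggers a rare activation. Under the assumptions of Theorem 3 and for $\ell>\ell_*$, it is a burst with the deterministic rate profile $k\nu_*$. When $\xi<1$, this profile begins a finite time $s_*$ before activation. Equation (8) is thus a prediction for the activation-triggered average of the input.

Only Theorem 1 holds at every $V$. We have no error bound for (7) at a given $V$ and do not determine a prefactor. We also leave open the true order of the correction for $\ell_c\le\ell\le\ell_*$. Trains with an absolute refractory period are covered by Theorems 1 and 2 but not by Theorem 3. Without log-concavity, (2) remains exact, but our argument for a single switching age no longer applies.

---

# Supplemental Material

Section I completes the analysis of the generating function. Section II proves Theorem 2 and the Corollary, and Section III proves Theorem 3. Constants $C$ do not depend on $V$.

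## I. Properties of the Generating Function

### A. Monotonicity of $R$

The coefficients $h_i=\mathbb E\binom ci$ of $h$ are log-concave. This is known [15], and we include a short proof. Put $t^{(0)}_j=\mathbb P(c\ge j)$ and $t^{(i+1)}_j=\sum_{l>j}t^{(i)}_l$, so that $t^{(i)}_0=h_i$. Tail sums of a log-concave sequence are log-concave, and their ratio to the sequence is nonincreasing. Hence $h_it^{(i+1)}_j\le h_{i+1}t^{(i)}_j$. Summing over $j>0$ gives $h_ih_{i+2}\le h_{i+1}^2$.

The case $i=0$, applied to any log-concave variable $Z$ on the nonnegative integers, gives $\operatorname{Var}Z\le\mathbb EZ\,(1+\mathbb EZ)$.

Let $\mathbb P(Y=i)=h_ix^i/h(x)$, and let $Z$ have the law of $Y-1$ given $Y\ge1$. Then $R=(1+\mathbb EZ)/h$, so

$$
\frac{d\ln R}{d\ln x}=\frac{\operatorname{Var}Z}{1+\mathbb EZ}-\mathbb EY\le\mathbb EZ-\mathbb EY .
$$

The likelihood ratio of $Z$ to $Y$ is proportional to $h_{i+1}/h_i$. It is nonincreasing, and it is not constant because $h$ is entire and $h_1>0$. Thus $\mathbb EZ<\mathbb EY$, and $R$ decreases strictly. Clearly $R(0+)=1$. Finally, $R$ is the derivative of $\ln(1-1/h)$ with respect to $\ln x$. That function is bounded above, so $R(\infty)=0$. ∎

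### B. Trains with Feedback

Fix $\theta,t>0$ and put

$$
U(s)=\exp\int_0^sf(r\wedge s_*,r)\,dr,\qquad D=U+U'/\xi .
$$

Since $f(s\wedge s_*,s)\ge f(s,s)$, we have $D\ge gU\ge U\ge1$. Since $f=\partial_r\ln(1-A)$, we have $D(s)=\exp\Lambda^{s\wedge s_*}(\theta)$. So $D$ is nondecreasing and at most $e^{\Lambda(\theta)}$.

At time $t-s$, with $v$ docked sites and $N$ molecules, consider

$$
M=\big[1+(e^\theta-1)e^{-s}\big]^{N}D(s)^{v}\,U(s)^{V-v}.
$$

Between spikes, the time derivative of each molecule's factor cancels its degradation term. The factor of an empty site has drift $-U'+\xi(D-U)=0$, and that of a docked site has drift $-D'\le0$. A spike multiplies $M$, in conditional expectation, by $(1-\rho+\rho gU/D)^v\le1$. Thus $M$ is a nonnegative local supermartingale, hence a supermartingale. It starts at a value at most $e^{V\Lambda(\theta)}$ and ends at a value at least $e^{\theta N(t)}$. This proves the first bound of Theorem 1.

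Let $n=\lceil\ell V\rceil$. Chernoff's inequality gives $\mathbb P(N(t')\ge n)\le e^{-VI(\ell)}$ for every $t'$. Tag $n$ molecules at time $T$. All of them survive for an exponential time of rate $n$, so

$$
\frac{1-e^{-1}}n\,\mathbb P(T\le t)\le\int_0^{t+1/n}\mathbb P(N(t')\ge n)\,dt'\le\Big(t+\frac1n\Big)e^{-VI(\ell)} .
$$

This proves the second bound. ∎

### C. Limiting Histories

We record two estimates. The function $1-1/g$ and its first two derivatives are $O(e^{-s})$, and $1-A\ge1/g(0)$. Hence, uniformly for bounded $\vartheta\geq 0$,

$$
|f_\vartheta|+|\partial_sf_\vartheta|+|\partial_s^2f_\vartheta|\le Ce^{-s-\xi(r-s)} . \tag{S1}
$$

Also, every history satisfies

$$
\Lambda_\omega''(\vartheta)\le\mathbb E\big[X_\omega^2e^{\vartheta X_\omega}\big]\le2e^{\Lambda(\vartheta+1)} . \tag{S2}
$$

Say that a sequence of histories *approaches* $S\in[0,\infty]$ if $H\to\infty$ and $\sigma(r)\to r\wedge S$ in probability for each $r>0$. The integrand in (2) is bounded by its integrable maximum. Dominated convergence therefore gives $\Lambda_\omega\to\Lambda^S$ pointwise along such a sequence. By (S2), the derivatives converge too.

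To approach a finite $S$, place spikes with a small spacing $\varepsilon$ up to age $S+\sqrt\varepsilon$, and then take one long gap. To approach $S=\infty$, continue the spacing up to age $1/\varepsilon$. Taking $S=s_*$ proves the sharpness claim of Theorem 1.

By (4), $\Lambda^S$ is the cumulant generating function of the count left by one vesicle of age $S$ and a Poisson stream of younger vesicles. Now let $\ell>\ell_c$ and hold $S=s_*$ fixed. Then $\Lambda^{s_*}\le\Lambda$ with equality at $\theta$, so $(\Lambda^{s_*})'(\theta)=\ell$. Its slope at zero is at most $\ell_c$, so the count is nondegenerate and $\Lambda^{s_*}$ is strictly convex. Consequently

$$
\vartheta\ell-\Lambda^{s_*}(\vartheta)\le I(\ell),\quad\text{with equality exactly at }\vartheta=\theta. \tag{S3}
$$

By concavity, $I_\omega(\ell)\to I(\ell)$ along any sequence approaching $s_*$.

## II. General Renewal Train

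### A. From Single Spikes to Passage Times

Let $N_j$ be the count just after spike $j$, and let $K$ be the first $j$ with $N_j\ge\ell V$. Wald's identity gives $\mathbb ET=\mathbb E\tau\,\mathbb EK$. Put $\bar p=\sup_j\mathbb P(N_j\ge\ell V)$. Let $p_m$ be the probability that $N_m\ge\ell V$ when the pool starts empty. Then

$$
\frac1{2\bar p}\le\mathbb EK\le\frac m{p_m}. \tag{S4}
$$

The left inequality follows by summing $\mathbb P(K>j)\ge\max\{0,1-j\bar p\}$. For the right one, empty all sites and delete all molecules after every $m$ spikes. By monotonicity this only delays activation, and it makes the blocks independent. For fixed $V$, we have $p_m>0$ when $m$ is large, so $\mathbb EK<\infty$.

### B. The Exponent

*Proof of Theorem 2(a).* From an empty pool, the history at each spike is almost surely a $\Sigma$-history. Chernoff's inequality, conditional on the train, gives $\bar p\le e^{-VI_\Sigma(\ell)}$.

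Conversely, fix a $\Sigma$-history $\omega$ with $m$ gaps and $I_\omega(\ell)<\infty$. Let $P_n(\omega)$ be the probability that $n$ independent copies of $X_\omega$ sum to at least $\ell n$. Cramér's theorem for half-lines [16, Corollary 2.2.19] states that $n^{-1}\ln P_n(\omega)\to-I_\omega(\ell)$.

Given $\varepsilon>0$, choose $n$ with $P_n(\omega)>e^{-n(I_\omega(\ell)+\varepsilon)}$. Then also $P_1(\omega)>0$. The law of $X_\omega$ is continuous in the gaps. So on a neighborhood of $\omega$, the same lower bound holds for $P_n$, and $P_1$ stays away from zero. The first $m$ intervals, read backward, fall in this neighborhood with a positive probability independent of $V$. Since $P_V\ge P_n^{\lfloor V/n\rfloor}P_1^{\,n}$, we get $p_m\ge C^{-1}e^{-V(I_\omega(\ell)+\varepsilon)}$. Now apply (S4). ∎

*Proof of Theorem 2(b).* By (6), $I_\Sigma\ge I$. Suppose that $\Sigma$ is unrestricted. Since $\tau>0$, the set $\Sigma$ contains arbitrarily small positive numbers. By Supplement IC, $\Sigma$-histories can then approach $s_*$. Thus $I_\Sigma=I$ above $\ell_c$. Both functions vanish on $(0,\ell_c]$, because $I_\Sigma$ is nondecreasing and $I$ is continuous.

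For $\ell<\ell_c$, approach $S=\infty$ if $\xi\ge1$ and $S=0$ otherwise. Then $\mathbb EX_\omega\to(\Lambda^S)'(0)=\ell_c$. So on a neighborhood of some $\Sigma$-history, the mean exceeds $(\ell+\ell_c)/2$. By (S2) and Chebyshev's inequality, $p_m$ is bounded below for some fixed $m$ and all large $V$. Hence $\mathbb ET$ is bounded.

Now suppose that $\Sigma$ is not unrestricted, and let $\ell>\ell_c$. We show that $\mathbb P(\mathcal L\ge\varepsilon)\ge\varepsilon$ for some $\varepsilon>0$ and all $\Sigma$-histories. By (6) this gives $\sup_\omega\Lambda_\omega(\theta)<\Lambda(\theta)$, and so $I_\Sigma(\ell)>I(\ell)$.

If $t_0=\min\Sigma>0$, then with probability $1-\rho$ there is no effective age below $t_0$. In that event $\mathcal L\ge\int_0^{t_0}f(r\wedge s_*,r)\,dr$.

Otherwise $\xi<1$ and $\Sigma$ is bounded. Put $r_0=s_*+1+\max\Sigma$. Either $H\le r_0$, or some spike has its age in $[s_*+1,r_0]$. In both cases, with probability at least $\rho$,

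$$
\mathcal L\ge\int_{r_0}^\infty\big[f(s_*,r)-f(s_*+1,r)\big]dr>0 . \qquad∎
$$

*Proof of the Corollary.* The Poisson exponent is $I(\ell)$, so we need $I_{\{1/\lambda\}}(\ell)>I(\ell)$. For $\ell>\ell_c$ this is part (b). Let $\mu_F<\ell\le\ell_c$. By monotonicity, every periodic history has mean at most $\mu_F$. Then (S2) gives $\Lambda_\omega(\vartheta)\le\mu_F\vartheta+C\vartheta^2$ for $\vartheta\le1$, uniformly in $\omega$. Hence $I_{\{1/\lambda\}}(\ell)>0=I(\ell)$. ∎

### C. Exponential Law

*Proof of Theorem 2(c).* Here $\bar p\le e^{-VI(\ell)}$ with $I(\ell)>0$. Let $G(j)=\mathbb P(K>j)$ for the empty initial pool.

Just after spike $i\ge0$, start a second copy of the system with no molecules and no docked vesicles, driven by the same future randomness. It is independent of the past and lies below the original. A site has the same state in both copies after its first refill attempt. Before that, it releases at most one extra vesicle in the original. Also $\mathbb EN_i\le V\ell_c$, because $\Lambda_\omega\le\Lambda$. The copies therefore agree from spike $i+V$ onward, except with probability at most

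$$
\mathbb P\big(\tau_1+\dots+\tau_V<2\sqrt V\big)+Ve^{-\xi\sqrt V}+V(\ell_c+\langle c\rangle)e^{-\sqrt V}=o(1).
$$

The original reaches the threshold at one of these $V$ spikes with probability at most $V\bar p=o(1)$. Thus, uniformly in $i,j$ and the initial pool,

$$
\mathbb P(K>i+j)=\mathbb P(K>i)\,G(j)+o(1). \tag{S5}
$$

The function $G$ decreases to zero in steps of size at most $\bar p$. Choose $j_V\to\infty$ with $G(j_V)\to e^{-1}$. Applying (S5) to $G$ gives $G(\lfloor xj_V\rfloor)\to e^{-x}$, first for rational $x>0$ and then for all $x>0$ by monotonicity. The case $i=0$ of (S5) extends this to any initial pool.

The restarting argument for (S4) gives $\mathbb P(K>nj_V)\le G(j_V)^n$. So $K/j_V$ is uniformly integrable, and $\mathbb EK\sim j_V$. Finally, $K\to\infty$ in probability, so $T/K\to\mathbb E\tau$ in probability by the strong law of large numbers. ∎

## III. Second-Order Asymptotics

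Fix $\ell>\ell_c$ and assume (A) and (B). Put $L=V/k\sim k\psi(k)$. Since $\psi(y)\to\infty$, we have $\sqrt V=o(L)$.

### A. Upper Bound on the Activation Probability

**Step 1: the loss caused by finitely many spikes.** Divide a bounded range of ages $[0,W)$ into bins $[b\delta,(b+1)\delta)$, and let $n_b$ be the number of spikes in bin $b$. If the bin lies in $[0,s_*]$, let $\underline a_b\ge0$ be the infimum of $\partial_sf(s,r)$ over $s\le r$ in the bin. Otherwise put $\underline a_b=0$.

Let $\sigma_b(r)=\max\{b\delta,\sigma(r)\}$, read as $b\delta$ if $\sigma(r)$ does not exist. Since $f$ increases in $s$ below $s_*$, for any horizon

$$
\mathcal L\ge\mathcal L':=\sum_b\underline a_bQ_b,\qquad Q_b=\int_{b\delta}^{(b+1)\delta}\big(r-\sigma_b(r)\big)\,dr .
$$

As $Q_b\le\delta^2/2$, we have $\mathcal L'\le C_1\delta$ with $C_1=\frac12\int_0^\infty a$. Take $\delta$ so small that $C_1\delta<1$. From $e^{-x}\le1-x+x^2$ we get

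$$
\mathbb Ee^{-\mathcal L}\le\exp[-(1-C_1\delta)\,\mathbb E\mathcal L'].
$$

The $n=n_b$ spikes cut the bin into pieces of lengths $\Delta_0,\dots,\Delta_n$. The quantity $2Q_b$ is the sum of the squared lengths that result when pieces are merged across ineffective spikes. Hence $2\,\mathbb EQ_b=\Delta^{\mathsf T}\Gamma\Delta$, where $\Gamma_{ij}=(1-\rho)^{|i-j|}$ is positive semidefinite.

For $n\ge1$, the vector $w=(1,\rho,\dots,\rho,1)/(2-\rho)$ satisfies $\Gamma w=(1,\dots,1)$ and $w^{\mathsf T}\Gamma w=1+n/(2\beta)$. The Cauchy–Schwarz inequality, applied to $\delta=\Delta^{\mathsf T}\Gamma w$, gives $\mathbb EQ_b\ge\beta\delta^2/(n+2\beta)$. This also holds for $n=0$. With $a_b=(1-C_1\delta)\underline a_b$, Eq. (6) yields

$$
\Lambda_\omega(\theta)\le\Lambda(\theta)-\sum_b\frac{\beta a_b\delta^2}{n_b+2\beta}. \tag{S6}
$$

**Step 2: the probability of many spikes.** We claim that, as $j\to\infty$,

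$$
\ln\mathbb P(\tau_1+\dots+\tau_j\le\delta)\le-(1+o(1))\,j\,\psi(j/\delta). \tag{S7}
$$

Put $y=j/\delta$ and $z=(\zeta+\varepsilon)y\psi(y)$ with $\varepsilon>0$. For fixed $x>0$, we have $\mathbb P(y\tau\le x)=\exp[-(x^{-\zeta}+o(1))\psi(y)]$ and $x^{-\zeta}+\zeta x\ge1+\zeta$. Split the range of $y\tau$ into the half-line beyond $(1+\zeta)/\varepsilon$ and finitely many arbitrarily short intervals. This gives $\mathbb Ee^{-z\tau}\le\exp[-(1+\zeta+o(1))\psi(y)]$. The probability in (S7) is therefore at most

$$
e^{z\delta}(\mathbb Ee^{-z\tau})^j\le\exp[-(1-\varepsilon+o(1))j\psi(y)].
$$

Letting $\varepsilon\to0$ proves the claim.

Seen backward from any given spike, the intervals are independent copies of $\tau$. Extend them to an infinite sequence, which only adds spikes. Apply the strong Markov property at the first spike in each bin, and use (S7). With $x_b=n_b/(\delta k)$ and fixed $y_b\ge0$, we obtain

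$$
\mathbb P(x_b\ge y_b\text{ for all }b)\le\exp\Big[-L\Big(\sum_b\delta y_b^{1+\zeta}+o(1)\Big)\Big], \tag{S8}
$$

uniformly in the index of the spike.

**Step 3: combining the two costs.** For every closed set $\mathcal F$ of vectors $x=(x_b)$,

$$
\limsup_{V\to\infty}\frac1L\ln\Big[e^{VI(\ell)}\sup_j\mathbb P(N_j\ge\ell V,\ x\in\mathcal F)\Big]
\le-\inf_{x\in\mathcal F}\sum_b\delta\Big[\frac{\beta a_b}{x_b}+x_b^{1+\zeta}\Big], \tag{S9}
$$

with the convention $0/0=0$. To see this, divide each coordinate axis into intervals of length $\varepsilon$ below a level $M$, and the half-line above $M$. This gives finitely many cells.

On a bounded cell with lower corner $y$, Chernoff's inequality and (S6) bound the conditional probability of $N_j\ge\ell V$ by

$$
\exp\Big[-VI(\ell)-L\Big(\sum_b\frac{\delta\beta a_b}{y_b+\varepsilon}+o(1)\Big)\Big].
$$

The probability of the cell is bounded by (S8). An unbounded cell contributes at most $\exp[-VI(\ell)-L(\delta M^{1+\zeta}+o(1))]$. Sum over the cells meeting $\mathcal F$. Let $\varepsilon\to0$, using compactness and lower semicontinuity, and then let $M\to\infty$. This proves (S9).

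For $a\ge0$ and $|z|\le\frac12$, define

$$
\Phi(a,z)=\inf_{x>0}\big[\beta a/x+x^{1+\zeta}-zx\big].
$$

This function is continuous in $a$ and Lipschitz in $z$, uniformly for bounded $a$. It satisfies $\Phi(a(r),0)=(2+\zeta)\nu_*(r)^{1+\zeta}$ and $\partial_z\Phi(a(r),0)=-\nu_*(r)$.

Take $\mathcal F$ to be the whole orthant. As $\delta\to0$, the step function with values $a_b$ converges boundedly, almost everywhere, to $a$. Letting $\delta\to0$ and then $W\to\infty$ gives

$$
\ln\bar p\le-VI(\ell)-(J+o(1))L. \tag{S10}
$$

**Step 4: atypical bursts.** Fix $u,\varepsilon>0$, and take $u$ and $W\ge u$ to be multiples of $\delta$. Let $\mathcal F_\pm$ be the sets where

$$
\pm\Big(\sum_{b<u/\delta}\delta x_b-\int_0^u\nu_*\Big)\ge\varepsilon .
$$

Add and subtract $z\sum_{b<u/\delta}\delta x_b$ in (S9), with $z$ of the corresponding sign. After the same limits, the infimum is at least

$$
J+\int_0^u\big[\Phi(a,z)-\Phi(a,0)+z\nu_*\big]dr+|z|\varepsilon=J+|z|\varepsilon+o(|z|).
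$$

This exceeds $J$ for small $z\ne0$. Call a spike *atypical* if the number of spikes of age less than $u$, seen from it, differs from $k\int_0^u\nu_*$ by at least $\varepsilon k$. We have shown that, for some $J'>J$ and all large $V$,

$$
\sup_j\mathbb P(N_j\ge\ell V,\ \text{spike }j\text{ is atypical})\le e^{-VI(\ell)-J'L}. \tag{S11}
$$

### B. Lower Bound on the Activation Probability

**Step 1: change of measure.** Let $\omega=\omega_V$ be any sequence of histories approaching $s_*$, and fix a large constant $M$. By Supplement IC, there are $\vartheta=\vartheta_V\to\theta$ with $\Lambda_\omega'(\vartheta)=\ell+M/\sqrt V$.

Tilt each site by $e^{\vartheta X_\omega}$. By (S2) and Chebyshev's inequality, the tilted total lies in $[\ell V,\ell V+2M\sqrt V]$ with probability at least $\frac12$. Undoing the tilt gives

$$
\ln\mathbb P(N\ge\ell V\mid\omega)\ge V[\Lambda_\omega(\vartheta)-\vartheta\ell]-O(\sqrt V).
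$$

Now use (S3), and apply Jensen's inequality to (2). This yields

$$
\ln\mathbb P(N\ge\ell V\mid\omega)\ge-VI(\ell)-V\mathcal E-O(\sqrt V), \tag{S12}
$$

where

$$
\mathcal E=\mathbb E\int_0^\infty\big[f_\vartheta(r\wedge s_*,r)-f_\vartheta(\sigma(r),r)\big]dr .
$$

We next define sets of *good* histories. Our estimates hold along every sequence of good histories, and so they hold uniformly over them.

**Step 2: good histories when $s_*>0$.** Fix $\eta\in(0,1)$. Fix a positive function $\nu$ on $[0,\infty)$ such that $\ln\nu$ is Lipschitz and $\nu(r)$ is a multiple of $e^{-r/(8+\zeta)}$ for large $r$. Put $S=s_*$ if $s_*<\infty$, and $S=2\ln k$ otherwise.

Starting from $s_0=0$, require the successive gaps $\Delta_j=s_{j+1}-s_j$ to satisfy

$$
(1-\eta)d_j<\Delta_j\le d_j,\qquad d_j=\frac1{k\nu(s_j)},
$$

until the first age $s_m\ge S$. If $s_*=\infty$, take $H=s_m$. If $s_*<\infty$, require one more gap, longer than $\ln^2k$, and take $H=s_{m+1}$. By monotonicity we may regard the sites as empty at age $H$ and ignore all earlier releases.

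In a good history, $\max_jd_j=O(k^{-3/4})$ and $d_{j+1}/d_j\to1$ uniformly. Also $C^{-1}k\le m\le Ck\ln k$, so fewer than $V$ intervals are used.

By (A), the condition on gap $j$ has conditional probability $\exp[-(1+o(1))\psi(k\nu(s_j))]$. Since $k\nu(s_j)\Delta_j>1-\eta$,

$$
\sum_{j<m}\psi(k\nu(s_j))\le\frac k{1-\eta}\sum_{j<m}\Delta_j\,\nu(s_j)\,\psi(k\nu(s_j)).
$$

The ratio $\psi(k\nu)/\psi(k)$ is bounded, because $\psi$ is monotone and $\nu$ is bounded. It converges locally uniformly to $\nu^\zeta$. By (B), the long gap has probability $e^{-O(\ln^2k)}$. Dominated convergence therefore gives

$$
\ln\mathbb P(\text{good})\ge-L\Big(\frac1{1-\eta}\int_0^{s_*}\nu^{1+\zeta}+o(1)\Big). \tag{S13}
$$

**Step 3: the loss of a good history.** Let $\bar\sigma(r)$ equal $\sigma(r)$ when this exists, and zero otherwise. For $r\in[s_j,s_{j+1})$ with $j<m$,

$$
r-\bar\sigma(r)=r-s_j+\sum_{i=1}^j\Delta_{j-i}\,\mathbf 1\{\text{the spikes at }s_j,\dots,s_{j-i+1}\text{ are ineffective}\}.
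$$

Since $\Delta_{j-i}\le(1+o(1))^id_j$, summing geometric series gives

$$
\mathbb E[r-\bar\sigma(r)]\le r-s_j+\Big(\frac{1-\rho}\rho+o(1)\Big)d_j,\qquad
\mathbb E\big[(r-\bar\sigma(r))^2\big]\le Cd_j^2 . \tag{S14}
$$

The first bound, averaged over the gap, is at most $(\beta+o(1))d_j$. These estimates also show that good histories approach $s_*$. We bound $\mathcal E$ in three parts.

*Ages below $S$.* By Taylor's theorem and (S1),

$$
f_\vartheta(r,r)-f_\vartheta(s,r)\le|\partial_sf_\vartheta(r,r)|\,(r-s)+C(r-s)^2 .
$$

The first coefficient is $O(e^{-r})$ and tends to $a(r)$ for $r<s_*$. Take $s=\bar\sigma(r)$ and integrate, using (S14). The quadratic term contributes $O(k^{-3/2}\ln k)$. The total is at most $k^{-1}\big(\beta\int_0^{s_*}a/\nu+o(1)\big)$.

*Ages above $S$.* If $s_*=\infty$, these contribute at most $\int_S^\infty f_\vartheta(r,r)\,dr=O(k^{-2})$. If $s_*<\infty$, ages above $H$ contribute $O(e^{-\xi\ln^2k})$. For $s_*<r<H$, note that the bracket in (3) vanishes at $(\theta,s_*)$. Hence, for $s\le r\wedge(s_*+1)$,

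$$
|\partial_sf_\vartheta(s,r)|\le Ce^{-\xi r}\big(|s-s_*|+|\vartheta-\theta|\big).
$$

Since $\bar\sigma(s_{m-1})\le\bar\sigma(r)\le s_m$, Eq. (S14) gives $\mathbb E[(\bar\sigma(r)-s_*)^2]=O(k^{-2})$. So these ages contribute $o(1/k)$.

*Ages at which $\sigma(r)$ does not exist.* There, using $\bar\sigma$ has credited $f_\vartheta(0,r)$ in place of zero. By (S1), the correction is at most

$$
C\sum_{j<m}(1-\rho)^{j+1}d_j+C(1-\rho)^m\le\frac1k\Big(\frac{C_0}{\nu(0)}+o(1)\Big),
$$

where $C_0$ does not depend on $\nu$.

Combining the three parts with (S12) and (S13), for a block of $V$ spikes, gives

$$
\ln p_V\ge-VI(\ell)-L\Big[\int_0^{s_*}\Big(\frac{\beta a}\nu+\frac{\nu^{1+\zeta}}{1-\eta}\Big)dr+\frac{C_0}{\nu(0)}+o(1)\Big].
$$

The function $\nu_*$ is continuous and $O(e^{-r/(2+\zeta)})$. We can therefore choose an allowed $\nu\ge\nu_*$ with $\int\nu^{1+\zeta}$ arbitrarily close to $\int\nu_*^{1+\zeta}$. By adding a narrow peak at zero, we can make $\nu(0)$ arbitrarily large at the same time. For such $\nu$ we have $\beta a/\nu\le(1+\zeta)\nu_*^{1+\zeta}$. Letting $\eta\to0$, we obtain

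$$
\ln p_V\ge-VI(\ell)-(J+o(1))L. \tag{S15}
$$

**Step 4: the case $s_*=0$.** Here $\xi<1$ and $J=0$. Put $m=\lceil\ln^2k\rceil$. Call a history good if it has $m$ gaps of length at most $1/(km^2)$, and then one gap longer than $\ln^2k$ that ends at the horizon. These histories approach $0$.

Potter's bound for regularly varying functions [14] gives $\psi(km^2)\le Cm^{2\zeta+2}\psi(k)$. Hence

$$
-\ln\mathbb P(\text{good})\le m\psi(km^2)+C\ln^2k=o(L).
$$

By (S1), $\mathcal E\le C\big[(km)^{-1}+(1-\rho)^m+e^{-\xi\ln^2k}\big]=o(1/k)$. Thus (S12) gives (S15) in this case too.

### C. Completion of the Proof

Inserting (S10) and (S15) into (S4) proves (7).

For (8), Markov's inequality gives $\mathbb P(K>V\,\mathbb EK)\le1/V$. A union bound over the earlier spikes, using (S11), gives

$$
\mathbb P(\text{spike }K\text{ is atypical})\le\frac1V+V\,\mathbb EK\;e^{-VI(\ell)-J'L}.
$$

By (7) and $J'>J$, the right side tends to zero. This proves Theorem 3. ∎
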